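# Supply Cost versus Entropy in Facility Location: Negative Dependence and Deconfinement of Integer Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the facility location model of Yeung, Wong and Li, each outlet is joined to a terminal by an indivisible path, and each link is charged the square of its load. Outlets therefore repel at long range. We ask whether this repulsion can by itself frustrate the system, and what it does at temperature $T>0$. When the direct coupling $J$ vanishes, we prove that the set of outlets is strongly Rayleigh on every finite connected graph and at every temperature. Outlets are then negatively associated, and their mean number follows an exact Fermi–Dirac law. With real-valued flows, negative correlation can fail and the ground state is NP-hard to find on graphs with parallel links. Temperature nevertheless drives a transition. On random $K$-regular graphs with $N$ nodes, $K\ge3$, fixed $J$ and idle penalty $U=(u+o(1))\ln N$, $u\ge0$, it lies at $T_c=1/\ln(K-1)$. The number of outlets divided by $\ln N$ tends to $\frac{K(K-2)}{2(K-1)}u$ below $T_c$, and to $\frac{K(K-2)}{2(K-1)}(u+T)$ above it. On the square lattice with fixed $U$ and $J$, outlets escape from the terminal above the Kosterlitz–Thouless point of the dual Villain model.

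---

Facilities that draw on a common depot compete for the same roads, so opening one raises the cost of serving the others. Yeung, Wong and Li [1] modeled this by coupling a spin system to integer flows with a quadratic cost. They remarked that eliminating the flows leaves a long-range antiferromagnetic interaction between the spins. They then studied its competition with a direct antiferromagnetic coupling $J$ at zero temperature.

Long-range antiferromagnets are usually frustrated in their own right. Two spins that repel a third tend to align with each other, and such indirect attractions can produce crystals and glasses. Glassy behavior does occur in related location problems with real-valued flows [2]. It is thus natural to ask whether the supply cost of [1] does the same, and whether thermal noise can overcome its tendency to keep the outlets near the terminal.

Some convexity properties of flows are known. The minimum cost of a convex integer flow is an M-convex function of the demands [3], which governs the ground state energy at $J=0$. Counts of integer flows obey Lorentzian log-concavity inequalities [4, 5]. These properties do not fix the sign of thermal correlations, since a Lorentzian measure can have positively correlated coordinates [6].

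In this paper we show that at $J=0$ the outlets have the strong Rayleigh property of Borcea, Brändén and Liggett [7]. Indirect attraction never occurs, on any graph. The proof uses Jacobi's triple product to turn the quadratic cost into a product of linear forms, of the kind used to count graph orientations [8]. The property fails for real flows and for every other cost $|I|^\alpha$ with $\alpha>1$. It implies replica symmetry when $|J|$ is small compared with $T$, uniformly in the idle penalty.

We then identify a thermal transition on both families of graphs considered in [1]. On random regular graphs this requires the critical point of the Villain model. Thresholds for rotor models on trees were studied in [9], Villain-type models on random graphs were simulated in [10], and the Ising analogue is well understood [11]. We know of no earlier proof for the Villain model on random regular graphs, and we give one.

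## I. The Model

Let $G=(V,E)$ be a connected graph with $N$ nodes, maximum degree $\Delta$ and terminal $o$. Parallel edges are allowed. Each node has a spin $s_x=1$ (active) or $s_x=-1$ (idle), with $s_o=-1$. We write $S$ for the set of active nodes, or outlets, and $N_a=|S|$.

A flow assigns an integer $I_{xy}=-I_{yx}$ to each edge. Its divergence $\operatorname{div}I(x)=\sum_yI_{yx}$ is the net inflow at $x$. A flow of zero divergence is a *circulation*. The Hamiltonian of [1] is

$$
H=J\sum_{(xy)}s_xs_y+U\sum_x\frac{1-s_x}{2}+\|I\|^2,\qquad \|I\|^2=\sum_{(xy)}I_{xy}^2,
$$

subject to $\operatorname{div}I=a_S:=\mathbf 1_S-|S|\delta_o$. We give each pair $(S,I)$ the weight $e^{-\beta H}$, where $\beta=1/T$.

Put $q=e^{-\beta}$. For a *charge* $a\in\mathbb Z^V$ with zero sum, define

$$
W(a)=\sum_{I:\ \operatorname{div}I=a}q^{\|I\|^2},\qquad g(a)=\frac{W(a)}{W(0)},\qquad \psi(a)=-\ln g(a).
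$$

We abbreviate $g(S)=g(a_S)$ and $g_{xy}=g(\delta_x-\delta_y)$. Summing over flows gives

$$
\mathbb P(S)=\frac1Z\,g(S)\,e^{\beta U|S|+2\beta J|\partial S|}. \tag{1}
$$

Here $\partial S$ is the set of edges with exactly one active end, so $|\partial S|\le\Delta|S|$. The empty set has weight 1, so $Z\ge1$.

## II. The generating function

### A. The dual spins

Jacobi's triple product identity reads

$$
\theta(t):=\sum_{k\in\mathbb Z}q^{k^2}t^k=c_q\prod_{j\ge1}(1+q^{2j-1}t)(1+q^{2j-1}t^{-1}), \tag{2}
$$

where $c_q=\prod_{j\ge1}(1-q^{2j})$. Assigning one factor $\theta$ to each edge, we obtain

$$
\prod_{(xy)}\theta(z_y/z_x)=\sum_aW(a)\prod_xz_x^{a_x}. \tag{3}
$$

By Eq. (2), the left side is positive when every $z_x$ is a unit complex number $\sigma_x$. After normalization it is the density of the Villain model with coupling $T/2$. Denoting averages in that model by $\langle\cdot\rangle$, we have

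$$
g(a)=\Big\langle\prod_x\sigma_x^{a_x}\Big\rangle\le1. \tag{4}
$$

The bound $W(a)\le W(0)$ holds on disconnected graphs as well. Note that hot flows correspond to strongly coupled Villain spins.

Let $\mathcal E(a)$ be the minimum of $\|I\|^2$ over *real* flows of divergence $a$. The following facts are established in Appendix A. Parts (ii) and (iii) rest on the work of Regev and Stephens-Davidowitz [12].

**Lemma 1.**

(i) *For every integer flow $I$ of divergence $a$, we have $\beta\mathcal E(a)\le\psi(a)\le\beta\|I\|^2$.*

(ii) *For all charges and all integers $j,l\ge1$,*

$$
\psi(a+b)\le\Big(1+\frac1j\Big)\psi(a)+(j+1)\psi(b),\qquad \psi\Big(\sum_{i=1}^lb_i\Big)\le l\sum_{i=1}^l\psi(b_i).
$$

(iii) *$g(a)$ is nondecreasing in $T$.*

### B. Stability

A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. A random set is *strongly Rayleigh* if its generating polynomial is stable. The following operations take a stable polynomial to a stable polynomial or to zero [13]:

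- differentiation, positive rescaling of a variable, and identification of variables;
- setting a variable to a real value;
- the inversion $f\mapsto z^nf(-1/z)$, where $n\ge\deg_zf$;
- coefficientwise limits at bounded degree.

**Theorem 1.** *For every finite connected graph and every $T>0$, the polynomial*

$$
\sum_{S\subseteq V\setminus\{o\}}g(S)\prod_{x\in S}z_x
$$

*is stable. Hence at $J=0$ the set of outlets is strongly Rayleigh, even if the idle penalty varies from node to node.*

*Proof.* Truncate the product in Eq. (2) at $j=M$ and clear denominators in Eq. (3). This gives

$$
F_M(z)=c_q^{|E|}\prod_{(xy)}\prod_{j=1}^M(z_x+q^{2j-1}z_y)(z_y+q^{2j-1}z_x)=:\sum_aW_M(a)\prod_xz_x^{D_x+a_x},
$$

where $D_x=M\deg x$. Each linear factor has positive imaginary part when its variables do, so $F_M$ is stable.

On the unit circle the truncation changes $\theta$ by a factor $1+O(q^{2M})$. The left side of Eq. (3) is positive on the torus, with mean $W(0)$. Comparing Fourier coefficients therefore gives

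$$
|W_M(a)-W(a)|\le\big[(1+Cq^{2M})^{|E|}-1\big]W(0), \tag{5}
$$

with $C$ depending only on $T$.

Next let $\sum_kc_kz^k$ be stable, where the $c_k$ are polynomials in other variables. We claim that $c_D+c_{D+1}z$ is stable or zero for each $D$. Differentiating $D$ times gives

$$
D!\,c_D+(D+1)!\,c_{D+1}z+\cdots,
$$

of degree at most some $n\ge1$. Invert in degree $n$, differentiate $n-1$ times, and invert in degree 1. Up to sign, the result is

$$
n!\,D!\,c_D+(n-1)!\,(D+1)!\,c_{D+1}z.
$$

Rescaling $z$ proves the claim.

Now set $z_o=1$ in $F_M$ and apply the claim to each $z_x$, $x\ne o$, with $D=D_x$. We find that $\sum_SW_M(a_S)\prod_{x\in S}z_x$ is stable or zero. By Eq. (5), so is the same polynomial with $W$ in place of $W_M$. Its constant term $W(0)$ is positive, so it is stable. At $J=0$ the idle penalties only rescale the variables. ∎

Letting $T\to0$ shows that at $J=0$ the outlets of a uniformly chosen ground state $(S,I)$ are also strongly Rayleigh.

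### C. Other supply costs

**Proposition 1.** *For the link cost $|I|^\alpha$ with $\alpha>1$, $\alpha\ne2$, Theorem 1 fails on a five-node tree at all sufficiently high temperatures.*

*Proof.* Join the terminal to a hub, and the hub to three leaves. Set the variable of the hub to zero and those of the leaves to $e^\beta y$. Stability would force

$$
\sum_{k=0}^3\binom3ke^{-\beta k^\alpha}y^k
$$

to have only real roots. As $\beta\to0$, this polynomial equals $(1+y)^3+O(\beta)$. Its value at $y=-1$ is $c\beta+O(\beta^2)$, where $c=3^\alpha-3\cdot2^\alpha+3$. By Descartes' rule of signs for exponential sums, $c$ vanishes only at $\alpha=1,2$. The rescaled roots $(1+y)/\beta^{1/3}$ thus approach the three cube roots of $-c\neq0$, and two of these are not real. ∎

## III. Algorithms and the role of integer flows

### A. Reduction to a permanent

At $J=0$ a ground state is a minimum convex cost flow, which can be found in polynomial time [3]. The factorization above extends this tractability to positive temperature. The reduction follows that of Mihail and Winkler for Eulerian orientations [14].

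**Proposition 2.** *Let $J=0$ and fix a rational $q\in(0,1)$. Given $G$ and a rational $\zeta=e^{\beta U}$, the sum $W(0)Z=\sum_SW(a_S)\zeta^{|S|}$ has a fully polynomial randomized approximation scheme.*

*Proof.* The truncated sum $\sum_SW_M(a_S)\zeta^{|S|}$ is the coefficient of $z_o^{D_o}\prod_{x\ne o}z_x^{D_x+1}$ in

$$
F_M(z)\prod_{x\ne o}(z_x+\zeta z_o).
$$

This is a product of $2M|E|+N-1$ linear forms with nonnegative coefficients. Form the matrix of these coefficients, repeating each column as often as its variable occurs in the monomial. Up to $c_q^{|E|}$ and a product of factorials, the required coefficient is the permanent of this matrix. The algorithm of [15] approximates it.

By Eq. (5) and $Z\ge1$, the relative truncation error is at most $(1+\zeta)^N[(1+Cq^{2M})^{|E|}-1]$. A polynomially large $M$ therefore suffices. ∎

### B. Comparison with real flows

Dropping the integer constraint on the flows, while keeping the spins binary, makes the problem harder.

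**Proposition 3.** *With real flows and $J=0$, finding a ground state on graphs with parallel edges is NP-hard, and outlets can be positively correlated.*

*Proof.* Take a cubic graph on $n$ nodes with adjacency matrix $A$. Join each node to a new terminal by $D-3$ parallel edges, where $D=19n$. Let $e(S)$ be the number of edges inside $S$. The minimum supply cost is

$$
\mathbf 1_S^{\mathsf T}(D-A)^{-1}\mathbf 1_S=\frac{|S|}D+\frac{2e(S)}{D^2}+r(S),\qquad 0\le r(S)\le\frac{18n}{D^3}<\frac1{D^2}.
$$

For $U=D^{-1}+D^{-2}$, every ground state therefore minimizes the integer $2e(S)-|S|$. The minimizers are the maximum independent sets, which are NP-hard to find in cubic graphs [16].

For the cubic graph $K_{3,3}$ the ground states are its two sides. Two nodes on the same side are then positively correlated at low temperature. ∎

## IV. Results

### A. General graphs

**Corollary 1.** *Let $J=0$ and $T>0$.*

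(a) *Increasing functions of disjoint sets of spins have nonpositive covariance.*

(b) *There are real levels $\varepsilon_1,\dots,\varepsilon_{N-1}$, depending on $G$, $o$ and $T$ but not on $U$, such that*

$$
Z=\prod_k\big(1+e^{\beta(U-\varepsilon_k)}\big),\qquad \mathbb E N_a=\sum_k\frac1{1+e^{\beta(\varepsilon_k-U)}}.
$$

*In particular, $N_a$ is distributed as a sum of independent Bernoulli variables.*

(c) *$g(S)\le\prod_{x\in S}g_{ox}$ for every $S$.*

*Proof.* Strongly Rayleigh measures are negatively associated [7], which is (a). Identifying all variables in Theorem 1 gives a real-rooted polynomial of degree $N-1$ with positive coefficients and constant term 1. This is (b).

By (a), the probability that all nodes of a given set are active is at most the product of their individual probabilities. Dividing by $e^{\beta U|S|}$ and letting $U\to-\infty$ gives (c). ∎

Thus the staircase $N_a(U)$ of [1] is rounded by temperature exactly as for free fermions. We next allow a weak direct coupling.

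**Theorem 2.** *Suppose $4|J|\Delta<T$, and put $\Lambda=2/(1-4\beta|J|\Delta)$. For every $U$, the covariance matrix $\Sigma$ of the spins has operator norm at most $\Lambda$. The overlap $N^{-1}\sum_xs_xs'_x$ of two independent replicas has variance at most $(\Lambda^2+2\Lambda)/N$.*

*Proof.* First take $J=0$, with arbitrary fields. The off-diagonal entries of $\Sigma$ are nonpositive by negative association. A strongly Rayleigh measure conditioned on $N_a=k$ increases stochastically with $k$ [7, Theorem 4.19]. Hence $\operatorname{Cov}(s_x,N_a)\ge0$, so the row sums of $\Sigma$ are nonnegative. It follows that $\sum_y|\Sigma_{xy}|\le2\Sigma_{xx}\le2$, and so $\|\Sigma\|\le2$.

For $J\ne0$ we use the Gaussian decomposition of Bauerschmidt and Bodineau [17]. Let $A'$ be the adjacency matrix of $G-o$ and put $Q=\beta(|J|\Delta-JA')$. Then $0\preceq Q\preceq\eta$, where $\eta=2\beta|J|\Delta<1/2$. Up to fields and a constant, the coupling contributes the weight

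$$
e^{s^{\mathsf T}Qs/2}=\mathbb E_\xi\, e^{\xi\cdot Q^{1/2}s},
$$

with $\xi$ a standard Gaussian vector.

Consider the resulting joint law of $(\xi,s)$. Given $\xi$, the spins follow a $J=0$ law with fields, so their covariance satisfies $\Sigma_\xi\preceq2$. The negative log-density of $\xi$ has Hessian

$$
1-Q^{1/2}\Sigma_\xi Q^{1/2}\succeq1-2\eta.
$$

For a unit vector $w$, the gradient of $\mathbb E[w\cdot s\mid\xi]$ is $Q^{1/2}\Sigma_\xi w$, whose squared length is at most $4\eta$. The law of total variance and the Brascamp–Lieb inequality [18] now give

$$
\operatorname{Var}(w\cdot s)\le2+\frac{4\eta}{1-2\eta}=\Lambda.
$$

Finally, with $\bar s=\mathbb Es$, the overlap has variance $N^{-2}(\operatorname{tr}\Sigma^2+2\bar s^{\mathsf T}\Sigma\bar s)$. ∎

At $J=0$ the bound is $8/N$ at all temperatures. The supply cost alone therefore never breaks replica symmetry.

### B. Square lattice

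**Corollary 2.** *Consider growing square boxes with the terminal at the center. There is a temperature $T_{\rm KT}\in(0,\infty)$ such that the following hold for all fixed $U$ and $J$.*

(a) *For $T<T_{\rm KT}$, we have $\mathbb P(x\in S)\le Ce^{-c|x|}$, with $C,c>0$ independent of the box.*

(b) *For $T>T_{\rm KT}$, we have $\mathbb P(S\subseteq B)\to0$ for every fixed finite set $B$.*

*Proof.* Put $\chi=\sum_{x\ne o}g_{ox}$ and $\zeta_\pm=e^{\beta(U\pm2|J|\Delta)}$. The singletons in Eq. (1) give $Z\ge\zeta_-\chi$. Using also $Z\ge1$, Corollary 1(c) and Eq. (4), we obtain on any graph

$$
\mathbb P(x\in S)\le\zeta_+\,g_{ox}\,e^{\zeta_+\chi},\qquad \mathbb P(S\subseteq B)\le\frac{(1+\zeta_+)^{|B|}}{\zeta_-\chi}. \tag{6}
$$

As the box grows, $g_{ox}$ increases to the two-point function of the Villain model on $\mathbb Z^2$. This function either decays exponentially or is not summable [19, Lemma 1.5]. The first case holds at weak Villain coupling and the second at strong coupling [19, 20]. By Lemma 1(iii), a single temperature $T_{\rm KT}$ separates them. Both claims now follow from Eq. (6). ∎

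### C. Random regular graph

#### 1. The two phases

Let $n_j=K(K-1)^{j-1}$ be the number of edges at level $j$ of the $K$-regular tree, and put

$$
R_h=\sum_{j=1}^h\frac1{n_j},\qquad R=\lim_{h\to\infty}R_h=\frac{K-1}{K(K-2)}.
$$

The tree approximation of [1] gives $N_a\approx U/(2R)$ at $T=J=0$. For $U$ of order $\ln N$, we show that this law survives unchanged up to a critical temperature. Above it, $U$ is replaced by $U+T\ln N$.

**Theorem 3.** *Let $G$ be a uniformly random simple $K$-regular graph, $K\ge3$. Fix $J\in\mathbb R$ and a positive $T\ne T_c:=1/\ln(K-1)$, and let $U/\ln N\to u\in\mathbb R$. Put $\tau=0$ if $T<T_c$ and $\tau=1$ if $T>T_c$. Then*

$$
\frac{N_a}{\ln N}\longrightarrow\kappa_*:=\frac{\max(u+\tau T,\,0)}{2R}.
$$

*If $\kappa_*>0$, the mean distance from the outlets to the terminal, divided by $\log_{K-1}N$, tends to $\tau$. Both limits hold in probability over the graph and the Gibbs measure.*

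For $K=3$ and $u\ge0$, the number of outlets thus jumps by about $\frac34\log_2N$ at $T_c=1/\ln2$.

We use three standard properties, which hold with probability tending to one:

- The nontrivial eigenvalues of the adjacency matrix $A$ have modulus at most $\lambda K$, for a constant $\lambda<1$ [21].
- For all but $o(N)$ nodes, the ball of radius $\frac15\log_{K-1}N$ is a tree, by a first moment count of cycles. We call these nodes *tree-like*.
- The diameter is $(1+o(1))\log_{K-1}N$ [22].

We fix a sequence of graphs with these properties. By symmetry we may choose the terminal uniformly at random, and so assume that it is tree-like. Constants below do not depend on $N$.

Let $P_r$ be the $r$-step transition matrix of the nonbacktracking walk, and let $\Pi$ be the projection onto constants. As in [23], we use the recursion $(K-1)P_{r+1}=AP_r-P_{r-1}$. At each nontrivial eigenvalue of $A$, its characteristic roots have modulus bounded away from 1 from below. Hence

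$$
\|P_r-\Pi\|\le C\rho^r\qquad\text{for some }\rho<1. \tag{7}
$$

#### 2. The ordering of the dual spins

Let $m=N^{-1}\sum_x\sigma_x$ be the Villain magnetization.

**Proposition 4.** *If $T<T_c$, then $\langle|m|^2\rangle=O(1/N)$. If $T>T_c$, there is $\mu>0$ such that $\langle|m|^2\rangle\ge\mu$ for all large $N$.*

*Proof.* We repeatedly use the following observation. Suppose that $I$ is positive along a directed self-avoiding path $\gamma$ of length $|\gamma|$. Regarding $\gamma$ as a unit flow, we have

$$
\|I-\gamma\|^2\le\|I\|^2-|\gamma|. \tag{8}
$$

A flow of divergence $\delta_y-\delta_x$ contains such a path from $x$ to $y$. Hence $\sum_yg_{xy}\le1+\sum_jn_jq^j$. This is finite when $(K-1)q<1$, which proves the first claim.

For the second claim, Lemma 1(iii) lets us assume $1<(K-1)q<1/\rho$. We show in turn that circulations have extensive entropy, that they occupy a positive fraction of the nodes, and that this forces order.

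*Step 1: $\ln W(0)\ge cN$ for some $c>0$.* Take a uniformly random nonbacktracking walk $X_0,\dots,X_\ell$ of length $\ell=\lfloor\epsilon N\rfloor$. The probability that $X_t=X_{t+j}$ is $N^{-1}\operatorname{tr}P_j$. This is $o(1)$ for each fixed $j\ge1$, and it is at most $1/N+C\rho^j$ by Eq. (7). Its sum over $1\le j\le\ell$ is thus at most $\epsilon+o(1)$. By Markov's inequality, at least half of all walks have at most $5\epsilon\ell$ ordered pairs $t\ne t'$ with $X_t=X_{t'}$.

Each such walk defines a flow $\Gamma$ of divergence $\delta_{X_\ell}-\delta_{X_0}$, with $\|\Gamma\|^2\le(1+5\epsilon)\ell$. At a node visited only once, the next step is along the unique edge of positive outflow. So the walk is determined by $\Gamma$, by $X_0$, and by the times and directions of its steps from repeatedly visited nodes. There are at most $5\epsilon\ell$ such steps. A given flow therefore arises from at most $Ne^{\eta\ell}$ of these walks, where $\eta\to0$ as $\epsilon\to0$. By Eq. (4),

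$$
N^2W(0)\ge\sum_{x,y}W(\delta_y-\delta_x)\ge\tfrac12(K-1)^\ell e^{-\eta\ell}q^{(1+5\epsilon)\ell}.
$$

For small $\epsilon$ the right side grows exponentially in $N$.

*Step 2: positive density.* Sample a circulation with probability $q^{\|I\|^2}/W(0)$. Let $p_x$ be the probability that some edge at $x$ carries flow, and let $\bar p$ be its average over $x$.

No circulation has probability above $1/W(0)$, so the Shannon entropy of this law is at least $cN$. Applying $W(a)\le W(0)$ on $G-e$ shows that $I_e=j$ has probability at most $q^{j^2}$. For an edge $e$ at $x$ and $j\neq0$, this probability is thus at most $(p_xq^{j^2})^{1/2}$. Since $-t\ln t\le\min(\sqrt t,1-t)$, the entropy of $I_e$ is at most $Cp_x^{1/4}$. Subadditivity of entropy and Jensen's inequality give $cN\le CN\bar p^{1/4}$. Hence $\bar p\ge c'>0$.

*Step 3: order.* Fix $r$. If a circulation passes through a tree-like node $x$, it is positive along some path of length $r$ starting at $x$. Removing this path and using Eq. (8) gives

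$$
p_x\le n_rq^r\sum_yP_r(x,y)\,g_{xy}.
$$

By Eqs. (4) and (7),

$$
\frac1N\sum_{x,y}P_r(x,y)\,g_{xy}=\frac1N\langle\bar\sigma^{\mathsf T}P_r\sigma\rangle\le\langle|m|^2\rangle+C\rho^r.
$$

Consequently

$$
c'\le\bar p\le o(1)+2[(K-1)q]^r\big(\langle|m|^2\rangle+C\rho^r\big).
$$

Since $(K-1)q\rho<1$, we can fix $r$ so that the term containing $\rho^r$ is below $c'/2$. This bounds $\langle|m|^2\rangle$ away from zero. ∎

#### 3. The weight of $k$ outlets

Write $L=\ln N$ and $Z_k=\sum_{|S|=k}g(S)$. Let $d(S)$ be the sum of the distances from $o$ to the nodes of $S$.

**Lemma 2.** *Fix $h$, and let the terminal be tree-like. There is a constant $C$ such that, for large $N$ and all $k$,*

$$
g(S)\le e^{-\beta R_hk^2+Ck}\qquad\text{whenever }|S|=k. \tag{9}
$$

*If $T<T_c$, there is also $\eta>0$, independent of $h$, such that*

$$
\sum_{|S|=k}g(S)\,e^{\eta d(S)}\le e^{-\beta R_hk^2+Ck}. \tag{10}
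$$

*Proof.* A bounded number of outlets lie within distance $h$ of $o$. Hence at least $k-C$ units of flow cross each of the first $h$ levels. The Cauchy–Schwarz inequality gives $\mathcal E(a_S)\ge R_hk^2-Ck$, and Lemma 1(i) gives Eq. (9).

For Eq. (10), decompose a flow of divergence $a_S$ as $I'+\Gamma$. Here $I'$ is a circulation and $\Gamma=\gamma_1+\dots+\gamma_k$ is a sum of self-avoiding paths from $o$ to the outlets. We can choose all these parts to have the same direction on each edge. Then $\|I\|^2\ge\|I'\|^2+\|\Gamma\|^2$, and

$$
\|\Gamma\|^2-\sum_i|\gamma_i|=\sum_e\big(\Gamma_e^2-|\Gamma_e|\big)\ge R_hk^2-Ck.
$$

For the last inequality we keep only the first $h$ levels, since every term is nonnegative, and apply Cauchy–Schwarz on each level. As $d(S)\le\sum_i|\gamma_i|$, the left side of Eq. (10) is at most

$$
e^{-\beta R_hk^2+Ck}\Big(\sum_jn_j(qe^\eta)^j\Big)^k.
$$

The series converges for small $\eta$. ∎

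**Lemma 3.** *Fix $\kappa,\epsilon>0$. For large $N$ and all but a fraction $\epsilon$ of the terminals, there is $k=(\kappa+o(1))L$ such that*

$$
\ln Z_k\ge(\tau\kappa-\beta R\kappa^2-\epsilon)L^2.
$$

*Proof for $T<T_c$.* Send $k=\lfloor\kappa L\rfloor$ units from $o$, splitting them as evenly as possible at each node. Stop at the first level with $n_j\ge k$. An edge at level $j$ carries at most $\lceil k/n_j\rceil$ units. The units thus end at distinct nodes, and the cost is at most $Rk^2+O(k\ln k)$. Lemma 1(i) gives the claim.

*Proof for $T>T_c$.* We must now reach $N^{k-o(k)}$ different sets at essentially the same cost. We carry the flow a bounded distance along the tree, and use the order of the dual spins from there on.

*Step 1: local averages follow $m$.* For a directed edge $(v',v)$, take an $r$-step nonbacktracking walk from $v$ whose first step avoids $v'$. Let $m_r(v',v)$ be the mean of $\sigma$ at its endpoint. Conditioning on the first step of an unrestricted walk gives

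$$
K(P_r\sigma)(v)=(K-1)\,m_r(v',v)+m_{r-1}(v,v').
$$

Let $\omega_r$ be the root mean square of $|m_r-m|$ over directed edges. Equation (7) gives $\omega_r\le C\rho^r+\omega_{r-1}/2$. Hence $\omega_r\to0$ as $r\to\infty$, uniformly in $\sigma$ and $N$.

Fix a large $h$, and let $v_1,\dots,v_n$ be the $n=n_h$ nodes at distance $h$ from $o$. Let $m^{(i)}$ be the mean of $\sigma$ over the descendants of $v_i$ at depth $h+r$. The last edge of a nonbacktracking walk from a uniform node is uniform. By Markov's inequality, we can therefore fix $r$ so that

$$
\sum_{i=1}^n\big\langle|m^{(i)}-m|\big\rangle\le\frac{\mu^n}2
$$

for all but a fraction $\epsilon$ of the terminals. Here $\mu$ is the constant of Proposition 4.

*Step 2: a block of $n$ outlets.* For $i=1,\dots,n$, choose $x_i$ uniformly among these descendants of $v_i$, and choose $y_i$ uniformly in $V$, all independently. Put $b=\sum_i(\delta_{y_i}-\delta_{x_i})$. By Eq. (4), Step 1 and Jensen's inequality,

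$$
\mathbb E\,g(b)=\Big\langle\prod_im\,\overline{m^{(i)}}\Big\rangle\ge\langle|m|^{2n}\rangle-\frac{\mu^n}2\ge\frac{\mu^n}2.
$$

Put $p=\mu^n/4$. Since $g\le1$, the event $g(b)\ge p$ has probability at least $p$. Let $\nu$ be the law of the block conditioned on this event. It has density at most $1/p$ with respect to the original law. Under $\nu$ we always have $\psi(b)\le C_1n$, where $C_1=\ln(4/\mu)$.

*Step 3: many blocks.* Take $l=\lfloor\kappa L/n\rfloor$ independent blocks $b_1,\dots,b_l$ of law $\nu$, and put $k=nl$. By Lemma 1(ii),

$$
\psi(b_1+\dots+b_l)\le C_1k^2/n. \tag{11}
$$

Let $\Gamma$ be the sum of the $k$ tree paths from $o$ to the chosen nodes $x_i$. Exactly $l$ paths pass through each $v_i$, so the first $h$ levels contribute $R_hk^2$ to $\|\Gamma\|^2$.

For two different blocks, let $\ell_i$ be the number of edges that their paths share below $v_i$. Without conditioning, the $\ell_i$ are independent and $\Pr(\ell_i\ge j)\le2^{-j}$, so $\mathbb Ee^{\ell_i/2}\le6$. Jensen's inequality and the density bound give

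$$
\mathbb E_{\nu\otimes\nu}\sum_i\ell_i\le2\ln\big(p^{-2}6^n\big)\le C_2n,
$$

where $C_2$ depends only on $\mu$. The levels beyond $h$ thus contribute at most $kr+C_2k^2/n$ on average. With probability at least $1/2$,

$$
\|\Gamma\|^2\le Rk^2+2kr+2C_2k^2/n. \tag{12}
$$

The density bound also shows that the $k$ chosen nodes $y_i$ are distinct and different from $o$, with probability $1-O(k^2/N)$. They then form a set $S$ with

$$
a_S=\operatorname{div}\Gamma+b_1+\dots+b_l.
$$

Apply Lemma 1(i) to $\Gamma$, and Lemma 1(ii) with $j=\lceil\sqrt n\rceil$. By Eqs. (11) and (12), with probability at least $1/3$,

$$
\psi(a_S)\le\big(\beta R+C_3n^{-1/2}\big)k^2+O(k), \tag{13}
$$

where $C_3$ does not depend on $h$ or $r$.

Without conditioning, this event has probability at least $p^l/3$, and the $y_i$ are independent and uniform. So at least $N^kp^l/(3\,k!)$ sets satisfy Eq. (13). The logarithm of this number is $(\kappa+o(1))L^2$. Choosing $h$ so that $C_3\kappa^2n^{-1/2}<\epsilon$ completes the proof. ∎

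#### 4. The scaling with system size

*Proof of Theorem 3.* By Eq. (1), the sets of size $k$ have total weight $Z_k\,e^{(\beta u+o(1))Lk}$, uniformly in $k$. Define

$$
f(\kappa)=(\beta u+\tau)\kappa-\beta R\kappa^2.
$$

For $\kappa\ge0$ we have $f(\kappa)\le f(\kappa_*)-\beta R(\kappa-\kappa_*)^2$.

Fix $\epsilon>0$ and take $h$ large. Below $T_c$ we use Eq. (10). Above $T_c$ we use Eq. (9), together with the fact that there are at most $N^k$ sets of size $k$. In both cases the sets of size $k=\kappa L$ have total weight at most

$$
\exp\big\{[f(\kappa)+\epsilon(1+\kappa^2)]L^2\big\}. \tag{14}
$$

On the other hand, for all but a fraction $\epsilon$ of the terminals,

$$
Z\ge\exp\big\{[f(\kappa_*)-2\epsilon]L^2\big\}. \tag{15}
$$

This follows from Lemma 3 if $\kappa_*>0$, and from $Z\ge1$ otherwise. There are only $e^L$ values of $k$, and $\epsilon$ is arbitrary. Hence $|N_a/L-\kappa_*|\ge\delta$ has vanishing probability for every $\delta>0$.

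Now assume $\kappa_*>0$. We may restrict attention to $k\le2\kappa_*L$.

Below $T_c$, Eq. (10) shows that requiring $d(S)\ge\delta L^2$ multiplies the bound (14) by $e^{-\eta\delta L^2}$. Comparison with Eq. (15) gives $d(S)/N_a=o(L)$ in probability.

Above $T_c$, consider the ball of radius $(1-\delta)\log_{K-1}N$ about $o$. It has at most $3N^{1-\delta}$ nodes. At most $2^kN^k(3N^{-\delta})^{\delta L}$ sets of size $k$ have $\delta L$ or more nodes in this ball. For these sets the bound (14) gains a factor $e^{-(\delta^2-o(1))L^2}$, so they have vanishing probability. Since $\delta$ is arbitrary and the diameter is $(1+o(1))\log_{K-1}N$, the mean distance is $(1+o(1))\log_{K-1}N$. ∎

## V. Conclusion

The interaction that integer flows with quadratic cost induce between outlets is a very special repulsion. Acting alone, it gives negative association, real Lee–Yang zeros and replica symmetry on every graph and at every temperature. Any glassy behavior in the model of [1] therefore requires the direct coupling, with $4|J|\Delta\ge T$. Relaxing the flows to real values can destroy this structure.

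The flows also carry entropy, which can release the outlets from the terminal. On the square lattice this happens above the Kosterlitz–Thouless point of the dual spins. On random regular graphs it happens above $T_c=1/\ln(K-1)$, where each outlet gains a free energy $T\ln N$ to leading order.

These transitions concern low demand, with $U$ fixed or of order $\ln N$. We have not treated the critical temperatures themselves. Our results also do not locate the replica symmetry breaking boundary found in [1] at $J$ of order $N$.

## Appendix A: Proof of Lemma 1

(i) The integer circulations form a lattice $\mathcal L$. The integer flows of divergence $a$ form a coset $I_*+t+\mathcal L$. Here $I_*$ is the real flow of minimum cost, which is orthogonal to $\mathcal L$, and $t$ lies in the span of $\mathcal L$. Thus

$$
g(a)=e^{-\beta\mathcal E(a)}\,\frac{\sum_{w\in\mathcal L}e^{-\beta\|w+t\|^2}}{\sum_{w\in\mathcal L}e^{-\beta\|w\|^2}}. \tag{A1}
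$$

By Poisson summation the ratio is at most 1, which gives the lower bound on $\psi$. For any integer flow $I$ of divergence $a$, $g(a)$ is the mean of $e^{-\beta\|I\|^2-2\beta I\cdot w}$ over a symmetric random circulation $w$. Jensen's inequality gives the upper bound.

(ii) We first repeat the argument of [12] in our notation. For $c\in\{0,1\}^E$, let $w_c(a)$ be the sum of $q^{\|I\|^2/2}$ over flows of divergence $a$ with $I\equiv c\pmod 2$. The substitution $(I,I')\mapsto(I+I',I-I')$ gives

$$
W(a)W(b)=\sum_cw_c(a+b)\,w_c(a-b).
$$

In particular $W(a)W(0)=\sum_cw_c(a)^2$. The Cauchy–Schwarz inequality then yields

$$
\psi(a+b)+\psi(a-b)\le2\psi(a)+2\psi(b).
$$

It follows that $\varphi(i)=\psi(a+ib)-i^2\psi(b)$ is concave on $\mathbb Z$. Therefore

$$
\varphi(1)\le\Big(1+\frac1j\Big)\varphi(0)-\frac1j\varphi(-j)\le\Big(1+\frac1j\Big)\psi(a)+j\psi(b),
$$

where we used $\psi\ge0$. This is the first inequality. The second follows by induction on $l$, taking $j=l-1$.

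(iii) Regev and Stephens-Davidowitz [12] proved that, for any lattice and any shift $t$, the ratio in Eq. (A1) is nonincreasing in $\beta$. So is the prefactor. ∎
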